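# Real Classical Shadows with Noise: Optimal Estimators and an Unbounded Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hingane and Koh [arXiv:2608.18935] computed the variance of real classical shadows under a known noise channel. For the usual linear estimator they found an advantage over unitary shadows that approaches a factor of two, and stays below two for rank-one targets. We show that these ceilings belong to the estimator. In the same noise model, and using the same single noise parameter, we determine the optimal unbiased estimator of every observable near a pure state. At effective infidelity $q$, the Hilbert–Schmidt term of the variance shrinks by a factor of order $\sqrt q$ for the Haar orthogonal ensemble, but only $1/\log(1/q)$ for the Haar unitary ensemble. The real advantage is therefore unbounded, including for rank-one targets. When noise and infidelity are $O(\varepsilon)$, estimating a fidelity to error $\varepsilon$ takes $\Theta(\varepsilon^{-3/2})$ real snapshots, against $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$ unitary ones. In large dimension, no adaptive single-copy protocol that is told the target afterwards beats the real rate. For arbitrary states we lower the constant in the Hilbert–Schmidt variance bound from $5/2$ to $1$ for real shadows, and from $2$ to $3/2$ for noiseless unitary shadows. Without noise, both constants are optimal over all single-copy measurements in every dimension.

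## 1 Introduction

Classical shadows [2] predict expectation values $\operatorname{tr}(O\rho)$ from randomized measurements made before the observables are specified. West, Mele, Larocca and Cerezo [3] showed that real observables are estimated more efficiently when the random evolution is orthogonal. Hingane and Koh [1] extended this to the noise model of [4], in which a known channel $\mathcal E$ acts between the evolution and the measurement.

Their main result depends on the noise through one number,
$$
p=\frac{\beta-1}{d-1},\qquad \beta=\sum_b\langle b|\,\mathcal E(|b\rangle\langle b|)\,|b\rangle .
$$
For a real observable with traceless part $O_0$, the estimator that inverts the shadow channel satisfies
$$
p^2\operatorname{Var}=\frac{d+2}{d+4}\Big[\frac{d+4-4p}{2d}\|O_0\|_2^2+2p\operatorname{tr}(\rho O_0^2)\Big]-p^2\operatorname{tr}(\rho O_0)^2 . \tag{1}
$$
They bound (1) by $\frac52\|O_0\|_2^2$. Consequently $170\,(p\varepsilon)^{-2}\log(2M/\delta)\max_i\operatorname{tr}O_i^2$ snapshots suffice for $M$ observables. The ratio of the unitary to the real variance tends to two for observables with a spread-out spectrum, and to about $4/3$ for a fidelity near one under weak noise.

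The right side of (1) is never below $\|O_0\|_2^2/3$, but the data can be far more informative. Suppose $\rho$ is close to a pure state $\psi$. An outcome vector $v$ nearly orthogonal to $\psi$ then comes mostly from the error component of $\rho$. For uniformly random $v$, the event $d|\langle\psi|v\rangle|^2\le q$ has probability of order $\sqrt q$ over $\mathbb R$ and of order $q$ over $\mathbb C$. Real measurements thus look in the informative directions much more often. An estimator that is linear in $|v\rangle\langle v|$ cannot exploit this.

### 1.1 Contributions

For a unit vector $\psi$, define the *effective infidelity* and two rate functions by
$$
q=p\big(1-\langle\psi|\rho|\psi\rangle\big)+(1-p)\Big(1-\frac1d\Big),\qquad
\omega_{\mathbb R}(q)=\sqrt q,\qquad \omega_{\mathbb C}(q)=\frac1{\log(1+1/q)} . \tag{2}
$$
Write $\Delta_\psi(O)^2=\langle\psi|O^2|\psi\rangle-\langle\psi|O|\psi\rangle^2$.

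1. **Optimal variance near a pure state (Theorem 3.1).** For every real observable, the right side of (1) can be replaced by $O\big(\Delta_\psi(O)^2+\sqrt q\,\|O_0\|_2^2\big)$, while the estimator stays unbiased on all states. We give the exact optimum at depolarized pure states. For the unitary ensemble the optimum has $\omega_{\mathbb C}(q)$ in place of $\sqrt q$. The vector $\psi$ can be learned from the data (Corollary 3.2).
2. **Sample complexity of fidelity estimation (Theorems 4.1 and 4.2).** With no prior knowledge of $q$, $17\sqrt{q+p\varepsilon}\,(p\varepsilon)^{-2}\log(2M/\delta)$ snapshots suffice for $M$ real targets. For one target we prove a matching lower bound, which allows biased estimators and, in large dimension, adaptive measurements.
3. **The minimax constant (Theorem 5.1).** Without any assumption on the state, variance $\|O_0\|_2^2/p^2$ is attainable. This is exactly optimal at $p=1$, and optimal within a factor $\min\{1/p,2\}$ under depolarizing noise.
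4. **Finite designs (Proposition 7.1).** The estimators above use the Haar measure, whereas (1) needs only a 3-design. Designs of order independent of $d$ recover the variance bound in item 1 up to a constant factor, and the constant in item 3 to any accuracy.

All upper bounds hold for every channel with $\beta>1$. The lower bounds over general measurements use depolarizing noise, so they concern guarantees that depend on the noise only through $\beta$. Since $q\ge(1-p)(1-1/d)$, the gain in items 1 and 2 at a fixed noise level is at most of order $(1-p)^{-1/2}$.

### 1.2 Relation to prior work

That twirling turns noise into a depolarizing shadow channel is due to [4,5], and to [1] in the orthogonal case. Lemma 2.2 is the version for the whole distribution of a snapshot.

Locally optimal unbiased reconstruction goes back to D'Ariano and Perinotti [6] and Zhu [7]; see [8] for classical shadows. Zhu computed the Fisher information of the complex covariant measurement at depolarized projectors, and proved its optimality by averaging. Our exact formula (8) follows his method, and its complex case is essentially his. Chen, Gong and Zhou [9] characterize high-precision shadow tomography by an optimization over inverse Fisher matrices, using the two-stage strategy that we borrow for Corollary 3.2.

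Maximum likelihood estimation of fidelity from complex random circuits was studied by Rinott, Shoham and Kalai [10]. The divergence of the complex Fisher information at pure states is noted in [11,12], and a logarithm like that in $\omega_{\mathbb C}$ occurs in the tomography lower bound of [13]. Within the pure-state model, real amplitudes are known to be measurable at the quantum limit [14]. To our knowledge the $\sqrt q$ law for real shadows, and the matching finite-sample bounds, are new.

Common randomized measurements reduce the number of circuits in high-precision fidelity estimation, but the guarantees of [15] still use order $\varepsilon^{-2}$ copies. For states promised to be exactly pure, the quadratic estimator of [16] can beat Corollary 3.2 at high precision. We make no such promise.

For noiseless unitary shadows, the constant $3$ of [2] is sharpened to $2$ in [15, Prop. 1], which is asymptotically tight for the linear estimator. Caprotti, Morris and Dakić [17] solve the minimax post-processing problem numerically for a fixed measurement and observable, and suggest that rank-two states may be extremal. Theorem 5.1 solves the noiseless Hilbert–Schmidt version in closed form, with rank-two extremal states. Its lower bound is an argument of Gill–Massar type [18] on a random plane. The new part is the estimator attaining it, a weighted U-statistic in the sense of Hoeffding [19].

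### 1.3 Structure of the paper

Section 2 fixes notation. Part I treats states near a pure state, Part II fidelity estimation, and Part III arbitrary states. Section 6 revisits a case study of [1], Section 7 treats designs, and Section 8 lists open problems. Appendices A–D contain the deferred proofs.

## 2 Preliminaries and Notation

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 2.1 The noisy snapshot

**Setting 2.1.** Let $d\ge2$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$. Put $a=\frac12$ for $\mathbb R$ and $a=1$ for $\mathbb C$, and write $\omega=\omega_{\mathbb F}$.

- **(S1) Ensemble.** $U$ is Haar distributed on $G=\mathbb O(d)$ for $\mathbb F=\mathbb R$, and on $G=\mathbb U(d)$ for $\mathbb F=\mathbb C$.
- **(S2) Noise.** $\mathcal E$ is completely positive and trace preserving with $\beta>1$, so $0<p\le1$. We measure $\mathcal E(U\rho U^\dagger)$ in the computational basis, obtain $b$, and record the *snapshot* $v=U^\dagger|b\rangle$.
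- **(S3) Observables.** Observables are Hermitian with entries in $\mathbb F$. The state $\rho$ is an arbitrary density matrix on $\mathbb C^d$. *Unbiased* means unbiased for every $\rho$.

Set $\sigma=p\rho+(1-p)\mathbb 1/d$. Then $\operatorname{tr}(O_0\sigma)=p\operatorname{tr}(O_0\rho)$, and (2) reads $q=1-\langle\psi|\sigma|\psi\rangle$.

**Lemma 2.2 (Law of a snapshot).** *The snapshot has density $d\langle v|\sigma|v\rangle$ with respect to the uniform measure on the unit sphere of $\mathbb F^d$.*

*Proof.* Fix $b$ and condition the Haar measure on $U^\dagger|b\rangle=v$. The conditional law of $U$ is invariant under left multiplication by the stabilizer of $|b\rangle$. With $r=\langle v|\rho|v\rangle$, the conditional mean of $U\rho U^\dagger$ is therefore
$$r|b\rangle\langle b|+\frac{1-r}{d-1}\big(\mathbb 1-|b\rangle\langle b|\big).$$
Apply $\langle b|\mathcal E(\cdot)|b\rangle$ and sum over $b$. Since $\operatorname{tr}\mathcal E(\mathbb 1)=d$, the density is $\beta r+(d-\beta)\frac{1-r}{d-1}=dpr+1-p$. ∎

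For $\mathbb F=\mathbb R$, only the real part of $\sigma$ enters this density and $\operatorname{tr}(O\sigma)$. In proofs we may thus assume that $\sigma$ has entries in $\mathbb F$.

### 2.2 Gaussian coordinates

Let $g$ be a standard Gaussian vector in $\mathbb F^d$, with $\mathbb E|g_i|^2=1$. The variables $x_i=|g_i|^2$ are independent Gamma variables of shape $a$ and mean one. The length and direction of $g$ are independent. Hence, if $f$ is homogeneous of degree zero, its mean over snapshots is
$$
\mathbb E_\sigma f=\mathbb E\big[\langle g|\sigma|g\rangle f(g)\big]. \tag{3}
$$
For observables $H,H'$ with $\operatorname{tr}H=0$ and a unit vector $e\in\mathbb F^d$, Wick's formula gives
$$
\mathbb E\big[\langle g|H|g\rangle\langle g|H'|g\rangle\big]=\frac{\operatorname{tr}HH'}a,\qquad
\mathbb E\big[|\langle e|g\rangle|^2\langle g|H|g\rangle^2\big]=\frac{\|H\|_2^2}{a}+\frac{2\langle e|H^2|e\rangle}{a^2}. \tag{4}
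$$
The Fisher form on traceless observables is
$$
\mathcal I_\sigma(H,H')=\mathbb E\,\frac{\langle g|H|g\rangle\langle g|H'|g\rangle}{\langle g|\sigma|g\rangle}.
$$

### 2.3 General measurements

By a *general measurement* we mean an arbitrary POVM applied to $\sigma$. This includes every ensemble of evolutions under depolarizing noise, with the full record $(U,b)$ retained.

On states with entries in $\mathbb F$, such a measurement is a coarse-graining of one with outcome law
$$
d\langle v|\sigma|v\rangle\,\mathrm d\mu,\qquad d\int|v\rangle\langle v|\,\mathrm d\mu=\mathbb 1. \tag{5}
$$
Here $\mu$ is a probability measure on outcomes, and the unit vector $v\in\mathbb F^d$ is a function of the outcome. To obtain (5), take real parts of the effects if $\mathbb F=\mathbb R$, and then diagonalize them.

**Lemma 2.3 (Cramér–Rao bound).** *Let $\rho$ have entries in $\mathbb F$. Let $H\neq0$ be a traceless observable supported on the support of $\sigma$. Every unbiased estimator $f(v)$ of $O$ satisfies*
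$$p^2\operatorname{Var}_\rho f\ge\operatorname{tr}(OH)^2/\mathcal I_\sigma(H,H).$$
*For every general measurement there is $V\in G$ such that the same lower bound holds for all unbiased estimators of $VOV^\dagger$ at the state $V\rho V^\dagger$.*

*Proof.* Under (5), the variable $s=\langle v|H|v\rangle/\langle v|\sigma|v\rangle$ has mean zero. Unbiasedness at $\mathbb 1/d$ and at $\mathbb 1/d+\tau H$, for small $\tau$, gives $p\,\mathbb E[fs]=\operatorname{tr}(OH)$. By Cauchy–Schwarz, $p^2\operatorname{Var}f\ge\operatorname{tr}(OH)^2/\mathbb Es^2$.

If $v$ is uniform under $\mu$, then $\mathbb Es^2=\mathcal I_\sigma(H,H)$. For general $\mu$, conjugate $\rho,O,H$ by a Haar random $V$. The average of $\mathbb Es^2$ is then $\mathcal I_\sigma(H,H)$, so some $V$ gives at most this value. ∎

### 2.4 The information integral

Given a unit vector $\psi\in\mathbb F^d$, take it as the first basis vector and put $P=\mathbb 1-|\psi\rangle\langle\psi|$. For $0<\theta<1$ define
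$$
\sigma_\theta=(1-\theta)|\psi\rangle\langle\psi|+\frac{\theta P}{d-1},\qquad x=|g_1|^2,\qquad y=\frac{\|Pg\|^2}{d-1}.
$$
Then $Q:=\langle g|\sigma_\theta|g\rangle=(1-\theta)x+\theta y$. The difference between the two fields is carried by
$$
I(\theta)=\mathbb E\,\frac{(x-y)^2}{Q}.
$$

**Lemma 2.4.** *For all $d\ge2$ and $0<\theta<1$,*
$$I(\theta)\ge\frac{\sqrt2}{3\sqrt\theta}\quad(\mathbb F=\mathbb R),\qquad I(\theta)\ge\frac{\log(1+1/\theta)}{2\mathrm e}\quad(\mathbb F=\mathbb C).$$
*If $d\ge4$ and $\theta\le\frac12$, then also $I(\theta)\le C/\omega(\theta)$.*

The proof is in Appendix A. We pass from variances to sample sizes with Catoni's estimator.

**Fact 2.5 ([20, Prop. 2.4]).** *If the variance of a distribution is at most a known number $s^2$, then $N\ge2(1+s^2/\varepsilon^2)\log(2/\delta)$ independent samples suffice to estimate its mean within $\varepsilon$ with probability at least $1-\delta$.*

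## 3 Part I: States Near a Pure State

Fix a reference vector $\psi\in\mathbb F^d$ and a scale $0<\theta\le\frac12$. Both are used only in post-processing.

### 3.1 The estimator and its variance

Every observable decomposes uniquely as
$$
O=\langle\psi|O|\psi\rangle\,\mathbb 1-\alpha P+W+A,\qquad W=|\psi\rangle\langle w|+|w\rangle\langle\psi|, \tag{6}
$$
with $w\perp\psi$, $A=PAP$ and $\operatorname{tr}A=0$. Here $\|w\|=\Delta_\psi(O)$ and $\|O_0\|_2^2=(1-\frac1d)\alpha^2+2\|w\|^2+\|A\|_2^2$. Put
$$
I_0=I(\theta),\qquad I_1=\mathbb E\frac{xy}Q,\qquad I_2=\frac{\mathbb E[y^2/Q]}{\mathbb E[y^2]},\qquad D=|\psi\rangle\langle\psi|-\frac P{d-1}.
$$
The estimator is
$$
\hat o=\frac{\operatorname{tr}O}d+\frac{\operatorname{tr}(O_0\sigma_\theta)+Y}{p},\qquad
Y=\frac{\langle v|H_O|v\rangle}{\langle v|\sigma_\theta|v\rangle},\qquad
H_O=\frac{\alpha D}{I_0}+\frac{aW}{I_1}+\frac{aA}{I_2}. \tag{7}
$$

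**Theorem 3.1 (Optimal variance near a pure state).** *In Setting 2.1 with $d\ge4$, let*
$$
\mathcal V_\theta(O)=\frac{\alpha^2}{I_0}+\frac{2a\,\Delta_\psi(O)^2}{I_1}+\frac{a\|A\|_2^2}{I_2}. \tag{8}
$$

1. *The estimator (7) is unbiased. For every state, $p^2\operatorname{Var}\hat o\le15\max\{1,q/\theta\}\,\mathcal V_\theta(O)$.*
2. *If $\sigma=\sigma_\theta$, then $p^2\operatorname{Var}\hat o=\mathcal V_\theta(O)$, and no unbiased function of the snapshot has smaller variance. No general measurement does better on all simultaneous rotations of $(\rho,O)$ by $G$.*
3. *Uniformly in $d$ and $O$,*
$$
\mathcal V_\theta(O)\asymp\Delta_\psi(O)^2+\omega(\theta)\|O_0\|_2^2,\qquad
0\le\mathcal V_\theta(O)-2a\,\Delta_\psi(O)^2\le C\omega(\theta)\|O_0\|_2^2 .
$$

*Proof.* *Step 1: the Fisher form.* Write $\mathcal I=\mathcal I_{\sigma_\theta}$. The traceless observables are the direct sum of $\mathbb RD$, the operators of type $W$, and those of type $A$. These three spaces are orthogonal for $\mathcal I$. Indeed, $\langle g|W|g\rangle$ is odd in $g_1$ while the other forms are even, and $\langle g|A|g\rangle$ has mean zero given $(x,y)$.

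Given $(x,y)$, the mean of a product of two $W$-forms is proportional to $xy$, and that of two $A$-forms is proportional to $y^2$. Equation (4) fixes the constants:
$$
\mathcal I(D,D)=I_0,\qquad \mathcal I(W,W')=\frac{I_1}a\operatorname{tr}WW',\qquad\mathcal I(A,A')=\frac{I_2}a\operatorname{tr}AA'.
$$
Since $\operatorname{tr}(OD)=\alpha$, we get $\mathcal I(H_O,H)=\operatorname{tr}(OH)$ for every traceless $H$.

*Step 2: mean and optimality.* By (3), $\mathbb E_{\sigma_\theta}Y=\operatorname{tr}H_O=0$. Hence
$$\mathbb E_\sigma Y=\mathcal I(H_O,\sigma-\sigma_\theta)=\operatorname{tr}\big(O_0(\sigma-\sigma_\theta)\big),$$
so $\hat o$ is unbiased. Also $\mathbb E_{\sigma_\theta}Y^2=\mathcal I(H_O,H_O)=\operatorname{tr}(OH_O)=\mathcal V_\theta(O)$. Lemma 2.3 with $H=H_O$ completes item 2.

*Step 3: other states.* Write $Y=Y_0+Y_1+Y_2$, following the three terms of $H_O$. We claim that every unit vector $e\perp\psi$ satisfies
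$$
\mathbb E\big[|\langle e|g\rangle|^2Y_i^2\big]\le5\,\mathbb E[yY_i^2]. \tag{9}
$$
For $i=0$ the two expectations are equal, because $Y_0$ depends only on $(x,y)$.

For $i=1,2$, fix $g_1$ and let $Z$ be the numerator of $Y_i$. It is a real-linear form in $Pg$ for $i=1$, and a traceless quadratic form for $i=2$. In the first case $\mathbb E[|\langle e|g\rangle|^2Z^2]\le3\,\mathbb EZ^2$. In the second, (4) gives the constant $1+2/a\le5$. In both cases $\mathbb EZ^2\le\mathbb E[yZ^2]$, since $y$ is positively correlated with its positive powers. Thus $\mathbb E[|\langle e|g\rangle|^2Z^2]\le5\,\mathbb E[yZ^2]$. The two integrands are homogeneous of the same degree in $Pg$, so this inequality also holds given $y$. Dividing by $Q^2$ and averaging proves (9).

Each $Y_i^2$ is even in $g_1$, so the off-diagonal blocks of $\sigma$ do not contribute to $\mathbb E_\sigma Y_i^2$. Diagonalize $P\sigma P$, which has trace $q$, and apply (9):
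$$
\mathbb E_\sigma Y_i^2\le\mathbb E\big[((1-q)x+5qy)Y_i^2\big]\le\max\{2,5q/\theta\}\,\mathbb E[QY_i^2].
$$
Now $Y^2\le3\sum_iY_i^2$ and $\sum_i\mathbb E[QY_i^2]=\mathcal V_\theta(O)$, which gives item 1.

*Step 4: orders of magnitude.* Substituting $y=Q+(1-\theta)(y-x)$ and $x=Q-\theta(y-x)$ gives
$$
\mathbb E[y^2/Q]=1+(1-\theta)^2I_0,\qquad I_1=1-\theta(1-\theta)I_0 .
$$
Since $1\le\mathbb Ey^2\le\frac53$, Lemma 2.4 yields $I_0\asymp I_2\asymp1/\omega(\theta)$. Cauchy–Schwarz gives $I_1\ge1/\mathbb E[xyQ]\ge\frac13$. Over both fields $\theta\le\omega(\theta)^2$, because $\log(1+z)\le\sqrt z$. Therefore
$$1\le1/I_1\le1+3\theta I_0\le1+C\omega(\theta).$$
Inserting these estimates in (8) proves item 3. ∎

Take $O$ and $\psi$ real and compare the two ensembles. If $\Delta_\psi(O)>0$, then as $\theta\to0$ the real optimum tends to $\Delta_\psi(O)^2$, the variance of a projective measurement of $O$ itself. The unitary optimum tends to twice that. If $\psi$ is an eigenvector of $O$ and $O_0\ne0$, then
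$$
\frac{\mathcal V^{\mathbb C}_\theta(O)}{\mathcal V^{\mathbb R}_\theta(O)}\asymp\frac{1}{\sqrt\theta\,\log(1+1/\theta)}\longrightarrow\infty . \tag{10}
$$
This covers fidelities and ground-state energies.

### 3.2 Sample complexity

**Corollary 3.2.** *Let $\mathbb F=\mathbb R$ and $d\ge4$. Suppose that a real unit vector $\psi$ has $q\le\theta\le\frac12$, with $\theta$ known. If $\psi$ is known, then*
$$
N=C\Big(1+\max_i\frac{\Delta_\psi(O_i)^2+\sqrt\theta\,\|O_{i,0}\|_2^2}{p^2\varepsilon^2}\Big)\log\frac{2M}\delta
$$
*snapshots estimate $M$ real observables within $\varepsilon$ with probability at least $1-\delta$. If $\psi$ is unknown, $C(d+\log(2/\delta))/\theta$ additional snapshots suffice.*

*Proof.* The first claim follows from Theorem 3.1, Fact 2.5 and a union bound.

For the second, Lemma 2.2 gives $\Sigma:=\mathbb E[d\,vv^{\mathsf T}]=\frac d{d+2}(\mathbb 1+2\sigma)$, whose spectrum lies in $[\frac12,3]$. The density of $v$ has $L^2$ norm at most $\sqrt3$. By Cauchy–Schwarz, $\sqrt d\,v$ therefore inherits an absolute sub-Gaussian bound from the uniform measure. The sample covariance of $m\ge d+u$ such vectors has operator-norm error at most $C\sqrt{(d+u)/m}$ with probability at least $1-2\mathrm e^{-u}$ [21, §4.7]. So the additional snapshots give $\Sigma$ within $\sqrt\theta$, with probability at least $1-\delta/2$.

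Since $\|\sigma-|\psi\rangle\langle\psi|\|_2^2\le2q$, the sample covariance is then within $C\sqrt\theta$ of $\frac d{d+2}(\mathbb 1+2|\psi\rangle\langle\psi|)$. This matrix has spectral gap at least one. The top eigenvector $\hat\psi$ of the sample covariance, with a suitable sign, thus satisfies $\|\hat\psi-\psi\|\le C\sqrt\theta$.

From $\sqrt q=\|P\sigma^{1/2}\|_2$ we see that $\hat\psi$ has effective infidelity at most $C\theta$. Moreover $\Delta_{\hat\psi}(O)\le\Delta_\psi(O)+2\|O_0\|_\infty\|\hat\psi-\psi\|$. Apply Theorem 3.1 with reference $\hat\psi$ to the remaining snapshots. ∎

## 4 Part II: Fidelity Estimation

### 4.1 Maximum likelihood

For a target $\psi\in\mathbb F^d$, no scale $\theta$ has to be chosen. Let $T=|\langle\psi|v\rangle|^2$, and write $\mathbb E_0$ for expectation over uniform $v$. Average the density in Lemma 2.2 over the stabilizer of $\psi$. This shows that, for every state, $T$ has density
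$$
\ell_q(T)=d\Big[(1-q)T+q\,\frac{1-T}{d-1}\Big]
$$
relative to its law for uniform $v$. In Gaussian coordinates, $\mathbb E_0[(\partial_q\ell_q)^2/\ell_q]=I(q)$.

Let $\hat q$ maximize the concave function $\Lambda(s)=\sum_{j=1}^N\log\ell_s(T_j)$ on $[0,1]$. Estimate the fidelity by solving (2) with $\hat q$ in place of $q$.

**Theorem 4.1 (Upper bound).** *In Setting 2.1, let $M$ targets in $\mathbb F^d$ have effective infidelities at most $q_*$. All $M$ fidelity estimates are within $\varepsilon$ with probability at least $1-\delta$ whenever*
$$
N\ge c_{\mathbb F}\,\frac{\omega(q_*+p\varepsilon)}{p^2\varepsilon^2}\log\frac{2M}\delta,\qquad c_{\mathbb R}=17,\quad c_{\mathbb C}=44 .
$$

*Proof.* Fix a target. Its estimate fails only if $|\hat q-q|>p\varepsilon$. In that case one of the points $q'=q\pm p\varepsilon$ lies between $q$ and $\hat q$, and concavity gives $\Lambda(q')\ge\Lambda(q)$.

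For each sign with $q'\in[0,1]$, apply Markov's inequality to the square root of the likelihood ratio. It bounds the probability of $\Lambda(q')\ge\Lambda(q)$ by $(\mathbb E_0\sqrt{\ell_q\ell_{q'}})^N$. With $\bar q=(q+q')/2$ we have $(\sqrt{\ell_q}+\sqrt{\ell_{q'}})^2\le4\ell_{\bar q}$, so
$$
\mathbb E_0\sqrt{\ell_q\ell_{q'}}=1-\frac12\mathbb E_0\frac{(\ell_q-\ell_{q'})^2}{(\sqrt{\ell_q}+\sqrt{\ell_{q'}})^2}\le1-\frac{p^2\varepsilon^2}8I(\bar q).
$$
Use Lemma 2.4 with $\bar q\le q_*+p\varepsilon$, and sum over both signs and all targets. The constants follow from $24/\sqrt2<17$ and $16\mathrm e<44$. ∎

### 4.2 A matching lower bound

Call a protocol *oblivious* if it makes general measurements on $N$ copies, one at a time, and only then receives the target. Its final estimate may be any function of the target and the record.

**Theorem 4.2 (Lower bound).** *Let $d\ge4$, $\varepsilon\le\frac1{12}$, $\delta\le\frac18$ and $F\in[\frac12,1]$. Let $q$ be given by (2) at fidelity $F$. Suppose an oblivious protocol has error at most $\varepsilon$ with probability at least $1-\delta$, for every $\psi\in\mathbb F^d$ and every state with fidelity $F$ or $F-3\varepsilon$. Assume that it is nonadaptive, or that $d\ge(p\varepsilon)^{-4}\log^2(1/\delta)$. Then*
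$$
N\ge c\,\frac{\omega(q+p\varepsilon)}{p^2\varepsilon^2}\log\frac1\delta .
$$
*For the Haar ensemble on $G$ under depolarizing noise, the bound holds for each fixed target.*

The proof is in Appendix B. Take $\delta$ constant, and let $1-p$ and $1-F$ be $O(\varepsilon)$. Real shadows then need $\Theta(\varepsilon^{-3/2})$ copies. Haar unitary shadows need $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$ copies for the same real target, with the best possible post-processing.

## 5 Part III: Arbitrary States

We now drop the reference state. Diagonalize $O_0=\sum_io_i|i\rangle\langle i|$ in an orthonormal basis of $\mathbb F^d$, and let $v_i$ be the coordinates of the snapshot in this basis. For a probability vector $\nu$, consider
$$
\hat o=\frac{\operatorname{tr}O}d+\frac{2a+1}p\sum_{i<j}(o_i\nu_j-\nu_io_j)\,\frac{|v_i|^2-|v_j|^2}{|v_i|^2+|v_j|^2}. \tag{11}
$$
Each summand uses only the direction of the projection of $v$ onto one coordinate plane.

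**Theorem 5.1 (Minimax variance).** *In Setting 2.1 the following hold.*

1. *There is a $\nu$, obtained from $(o_i)$ by a convex quadratic program, such that (11) is unbiased and*
$$
p^2\operatorname{Var}\hat o\le\big(a+\tfrac12\big)\|O_0\|_2^2\qquad\text{for every state.}
$$
2. *For every general measurement there are a state and an observable with $O_0\neq0$ for which every unbiased estimator satisfies*
$$
p^2\operatorname{Var}\hat o\ge\max\Big\{\big(a+\tfrac12\big)p,\ a+\tfrac1d\Big\}\|O_0\|_2^2 .
$$

*In particular, if $p=1$ or $d=2$, the optimal constant is exactly $1$ over $\mathbb R$ and $\frac32$ over $\mathbb C$.*

The proof is in Appendix C. At $p=1$ and a pure state $\rho=O$, the right side of (1) tends to $\frac32$ as $d\to\infty$. No sharper analysis of the linear estimator can therefore reach the constant $1$. Under strong noise the linear estimator is the better choice, since (1) tends to $(\frac12+\frac1d)\|O_0\|_2^2$ as $p\to0$, which matches item 2.

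**Corollary 5.2.** *For $M$ real observables and an arbitrary state, error $\varepsilon$ and failure probability $\delta$ are achieved whenever*
$$
N\ge2\Big(1+\frac{\max_i\|O_{i,0}\|_2^2}{p^2\varepsilon^2}\Big)\log\frac{2M}\delta .
$$

This follows from Theorem 5.1 and Fact 2.5. The new estimator takes the prefactor $170$ of [1] to $68$. The further reduction to $2$ comes from using Catoni's estimator in place of the median of means.

## 6 Case Study: Certifying a Real Pure State

Take $\rho=O=|\psi\rangle\langle\psi|$ with $\psi$ real, as in the GHZ example of [1], and let $d\to\infty$ with $\frac12\le p<1$. The linear estimators have limiting variance $a/p^2+2/p-1$.

Theorem 3.1 applies with $\theta=(1-p)(1-1/d)$, $\alpha=1$ and $W=A=0$. Since $y\to1$ in $L^1$, the optimal variance $1/(p^2I(\theta))$ tends to
$$
\Big(\mathbb E\,\frac1{px+1-p}-1\Big)^{-1}.
$$
With $z=(1-p)/p$, the expectation equals $p^{-1}\sqrt{\pi/(2z)}\,\mathrm e^{z/2}\operatorname{erfc}\sqrt{z/2}$ over $\mathbb R$. Over $\mathbb C$ it equals $p^{-1}\mathrm e^zE_1(z)$, where $E_1$ is the exponential integral.

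| $p$ | real, linear | real, optimal | unitary, optimal | unitary/real, linear | unitary/real, optimal |
|---|---|---|---|---|---|
| 0.9 | 1.84 | 0.442 | 0.873 | 1.34 | 2.0 |
| 0.99 | 1.53 | 0.094 | 0.322 | 1.33 | 3.4 |
| 0.999 | 1.50 | 0.027 | 0.187 | 1.33 | 7.0 |

At $p=0.9$, the noise level used in [1], the variance already falls by more than a factor of four.

## 7 Finite Designs

An orthogonal $t$-design reproduces the Haar average of every even polynomial of degree at most $2t$ in the entries of $U$.

**Proposition 7.1.** *Let $\mathbb F=\mathbb R$, and replace the Haar measure in Setting 2.1 by an orthogonal $t$-design.*

1. *Let $k\ge1$ and $t=2k+3$. For every real $\psi$ and $O$ there is an unbiased estimator such that, for every state,*
$$
p^2\operatorname{Var}\hat o\le C\Big[\Delta_\psi(O)^2+\sqrt k\,\big(q+\tfrac1k\big)\|O_0\|_2^2\Big].
$$
2. *For each $\tau>0$ there is a $t$, depending only on $\tau$, such that every real observable has an unbiased estimator with $p^2\operatorname{Var}\hat o\le(1+\tau)\|O_0\|_2^2$ for every state.*

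The proof is in Appendix D. Choosing $k=\lceil1/\theta\rceil$ recovers the rate of Theorem 3.1 for $q\le\theta$.

Order three is not enough in general. The one-qubit real Clifford group measures $X$ or $Z$. At $\psi=\cos\frac\pi8|0\rangle+\sin\frac\pi8|1\rangle$, each of its finitely many outcomes has positive probability. The variance of an unbiased fidelity estimator is then bounded away from zero, even at $q=0$.

## 8 Discussion

With optimal post-processing, the advantage of real shadows near an eigenstate grows without bound as the noise and the infidelity decrease, at the rate (10). Theorem 5.1 also bears on the minimax question raised in [1]. Without noise, the Haar orthogonal ensemble is minimax for real observables among all single-copy measurements, provided the estimator is optimized too. Three problems remain.

1. **Intermediate noise.** For $d>2$ and $0<p<1$, Theorem 5.1 leaves a gap between the upper and lower constants.
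2. **Design order.** We do not know whether order $1/\theta$ is necessary in Proposition 7.1, or what the multiqubit real Clifford group achieves for its worst target.
3. **Computation.** Our results concern sample complexity. Evaluating (7) requires overlaps of the snapshot with $\psi$ and $O\psi$, and (11) requires an eigenbasis of $O$. It would be useful to find structured cases in which these are efficiently computable.

## Appendix A: Proof of Lemma 2.4

**Lower bounds.** The function $(x-y)^2/Q$ is convex in $y$, and $y$ is independent of $x$ with mean one. By Jensen's inequality, replacing $y$ by $1$ can only decrease $I(\theta)$.

Now write $1/Q=\int_0^\infty\mathrm e^{-sQ}\,\mathrm ds$ and put $u=(1+s(1-\theta)/a)^{-1}$. For the Gamma law, $\mathbb E[\mathrm e^{-s(1-\theta)x}f(x)]=u^a\,\mathbb Ef(ux)$. Also
$$\mathbb E(ux-1)^2=(1-u)^2+\frac{u^2}a\ge\frac1{1+a}.$$
Hence
$$
I(\theta)\ge\frac1{1+a}\int_0^\infty\mathrm e^{-s\theta}\Big(1+\frac{s(1-\theta)}a\Big)^{-a}\mathrm ds .
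$$
For $a=\frac12$, Jensen's inequality for the exponential law of mean $1/\theta$ bounds the integral below by $(\theta(2-\theta))^{-1/2}\ge(2\theta)^{-1/2}$. For $a=1$, restricting to $s\le1/\theta$ bounds it below by $\mathrm e^{-1}\log(1+1/\theta)$. This proves both lower bounds.

**Upper bound.** We prove a more general estimate, which is also needed in Appendix B.

**Lemma A.1.** *Let $\mathcal S\subset\mathbb F^d$ be a subspace of dimension $k\le\min\{d/2,d-3\}$. Let $\psi=\sqrt R\,\xi+\sqrt{1-R}\,\zeta$ be random. Here $\xi$ is a unit vector in $\mathcal S$, and $\zeta$ is uniform on the unit sphere of $\mathcal S^\perp$ and independent of $(R,\xi)$. If $k=0$, take $R=0$. Let $v$ be an independent unit vector with $\mathbb E|v\rangle\langle v|=\mathbb 1/d$, and put $X=d|\langle v|\psi\rangle|^2$. Then for $0<\eta\le1$,*
$$
\mathbb E\,\frac{(X-1)^2}{\eta+(1-\eta)X}\le C\Big[\frac1{\omega(\eta)}+d\,\mathbb ER^2+\frac{\mathbb ER+k/d}\eta\Big].
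$$

*Proof.* The integrand is at most $X^2$ when $X\ge1$, and at most $2/(\eta+X)$ when $X\le1$. Its mean is therefore at most
$$
\mathbb EX^2+2+2\int_0^1\frac{\Pr[X\le u]}{(\eta+u)^2}\,\mathrm du. \tag{12}
$$
For fixed $\xi$ we have $\mathbb E_v|\langle v|\xi\rangle|^4\le1/d$. For fixed $v$ we have $\mathbb E_\zeta|\langle v|\zeta\rangle|^4\le3/(d-k)^2\le12/d^2$. Thus $\mathbb EX^2\le8(d\,\mathbb ER^2+12)$.

By Markov's inequality, outside an event of probability $2\,\mathbb ER+2k/d$, both $R$ and the squared norm of the projection of $v$ onto $\mathcal S$ are at most $\frac12$. Condition on such a triple $(v,R,\xi)$. Then $\langle v|\psi\rangle$ is a constant plus $r\zeta_1$, where $r\ge\frac12$ and $\zeta_1$ is one coordinate of $\zeta$. The event $X\le u$ confines $\zeta_1$ to a ball of radius $2\sqrt{u/d}$ in $\mathbb F$.

Since $d-k\ge3$, the density of $\zeta_1$ is at most $\sqrt{d/(2\pi)}$ over $\mathbb R$ and at most $d/\pi$ over $\mathbb C$. Consequently
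$$
\Pr[X\le u]\le(4u)^a+2\,\mathbb ER+2k/d .
$$
Finally, $\int_0^1(4u)^a(\eta+u)^{-2}\,\mathrm du$ is at most $\pi/\sqrt\eta$ for $a=\frac12$, and at most $4\log(1+1/\eta)$ for $a=1$. Insert these bounds in (12). Constant terms are absorbed because $1/\omega(\eta)\ge\log2$. ∎

With $X=dT$ and $\eta=\theta d/(d-1)$, we have $\ell_\theta=\eta+(1-\eta)X$. Hence
$$I(\theta)=\Big(\frac d{d-1}\Big)^2\,\mathbb E_0\frac{(X-1)^2}{\eta+(1-\eta)X}.$$
The case $k=0$ of Lemma A.1, together with $\omega(\eta)\ge\omega(\theta)$, completes the proof of Lemma 2.4. ∎

## Appendix B: Proof of Theorem 4.2

**The two hypotheses.** Draw $\psi$ uniformly from the unit sphere of $\mathbb F^d$. Let $\rho$ be the mixture of $|\psi\rangle\langle\psi|$ and $P/(d-1)$ with fidelity $F$ or $F-3\varepsilon$. The noisy state is then $(1-\eta)|\psi\rangle\langle\psi|+\eta\mathbb 1/d$, or the same with $\eta'$, where
$$
\eta=\frac{d}{d-1}\,q,\qquad\eta'=\frac d{d-1}(q+3p\varepsilon).
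$$
Because $F-3\varepsilon\ge1/d$, we have $0\le\eta<\eta'\le1$. Also $\eta'-\eta\le4p\varepsilon$.

Refine every measurement to the form (5), and include the protocol's random seed in the record. Let $\mathsf P$ and $\mathsf P'$ be the joint laws of $\psi$ and the record under the two hypotheses. The protocol distinguishes them with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality [22, Lemma 2.6] says that the two errors sum to at least $\frac12\mathrm e^{-\mathrm{KL}(\mathsf P\|\mathsf P')}$. So
$$
\mathrm{KL}(\mathsf P\|\mathsf P')\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta. \tag{13}
$$
The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
$$
\mathrm{KL}(\mathsf P\|\mathsf P')\le(4p\varepsilon)^2\sum_{j=1}^N\mathbb E\,\frac{(X_j-1)^2}{\eta'+(1-\eta')X_j}. \tag{14}
$$
Here $X_j=d|\langle v|\psi\rangle|^2$. The target and the history before round $j$ are drawn from $\mathsf P$. Given the history, $v$ is drawn independently of $\psi$ from the measure $\mu$ chosen for that round.

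It suffices to bound each summand in (14) by $C/\omega(\eta')$. The theorem then follows from (13) and $\eta'\ge q+p\varepsilon$.

**Nonadaptive protocols.** The measure $\mu$ is independent of $\psi$, so Lemma A.1 applies with $k=0$. For the Haar ensemble, $v$ is uniform under $\mu$. Then $X_j$ has the same law for every $\psi$, and the target need not be randomized.

**Adaptive protocols.** Put $K=(p\varepsilon)^{-2}\log(1/\delta)$, so that $K\ge144$ and $d\ge K^2$. Since $\omega$ is bounded on $(0,1]$, we may assume $N\le K$.

Fix the history before round $j$. Let $\mathcal S$ be the span of its outcome vectors $v_1,\dots,v_{j-1}$, and let $k=\dim\mathcal S<N$. The case $k=0$ was treated above. Otherwise decompose $\psi$ as in Lemma A.1. Under the prior, $R,\xi,\zeta$ are independent and $R\sim\mathrm{Beta}(ak,a(d-k))$. The likelihood of the history is proportional to
$$
\prod_{i<j}\big(\eta+(1-\eta)\,d\,R\,|\langle v_i|\xi\rangle|^2\big).
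$$
This does not involve $\zeta$. Under the posterior, $\zeta$ is therefore still uniform and independent of $(R,\xi)$.

The likelihood is also a polynomial in $R$ with nonnegative coefficients and degree less than $N$. So the posterior of $R$ is a mixture of the laws $\mathrm{Beta}(ak+i,a(d-k))$ with $0\le i<N$. Each has second moment
$$
\frac{(ak+i)(ak+i+1)}{(ad+i)(ad+i+1)}\le\Big(\frac{3N}d\Big)^2 .
$$
Using $1/\eta'\le1/(p\varepsilon)\le K$, we obtain
$$
d\,\mathbb ER^2+\frac{\mathbb ER+k/d}{\eta'}\le\frac{9N^2+4NK}{d}\le13 .
$$
Lemma A.1 now bounds the summand by $C/\omega(\eta')$ for every history. ∎

## Appendix C: Proof of Theorem 5.1

### C.1 Moments of a pairwise statistic

Let $h$ be an antisymmetric function of two variables, and write $h_{ij}=h(x_i,x_j)$. Assume that $\mathbb E[x_1h_{12}]=1$ and that the following constants are finite:
$$
e_0=\mathbb Eh_{12}^2,\qquad e_1=\mathbb E[x_1h_{12}^2],
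$$
$$
c_0=\mathbb E[h_{12}h_{13}],\qquad c_1=\mathbb E[x_1h_{12}h_{13}],\qquad c_2=\mathbb E[x_2h_{12}h_{13}].
$$
Let $t$ be a real antisymmetric matrix with row sums $o_i$. Put
$$Y=\sum_{i<j}t_{ij}h_{ij},\qquad S=\|t\|^2=\sum_{i<j}t_{ij}^2,\qquad S_m=\sum_jt_{mj}^2 .$$

**Lemma C.1.** *For every $m$, $\mathbb E[x_mY]=o_m$ and*
$$
\begin{aligned}
\mathbb E[x_mY^2]={}&c_0\|o\|^2+(e_0-2c_0)S+(c_1-c_0)o_m^2-2(c_2-c_0)(to)_m\\
&+(e_1-e_0-c_1-2c_2+3c_0)S_m .
\end{aligned} \tag{15}
$$

*Proof.* Weighting by $x_m$ keeps the coordinates independent and changes only the law of $x_m$. Since $\mathbb E[x_mh_{ij}]=\delta_{mi}-\delta_{mj}$, the mean is $o_m$.

Expand $Y^2$ over ordered pairs of edges $\{i,j\}$. Disjoint edges contribute zero, because one of them avoids $m$ and has mean zero. Equal edges contribute $e_0S+(e_1-e_0)S_m$.

The remaining terms are $t_{ij}t_{il}h_{ij}h_{il}$ with $i,j,l$ distinct. The weighted mean of $h_{ij}h_{il}$ is $c_1$ if $m=i$, is $c_2$ if $m\in\{j,l\}$, and is $c_0$ otherwise. The coefficients $t_{ij}t_{il}$ have the following sums:

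- over all triples, $\|o\|^2-2S$;
- over triples with $i=m$, $o_m^2-S_m$;
- over triples with $j=m$, and likewise with $l=m$, $\sum_it_{im}(o_i-t_{im})=-(to)_m-S_m$.

Adding the contributions gives (15). ∎

### C.2 The constants

Put $\gamma=a+\frac12$ and take
$$h_{12}=2\gamma\,\frac{x_1-x_2}{x_1+x_2}=2\gamma(2B-1).$$
Here $B=x_1/(x_1+x_2)$ has law $\mathrm{Beta}(a,a)$ and is independent of $x_1+x_2$. From $\mathbb E(2B-1)^2=1/(2\gamma)$ we get $\mathbb E[x_1h_{12}]=1$ and $e_0=e_1=2\gamma$.

The product $h_{12}h_{13}$ is independent of $x_1+x_2+x_3$, so $c_1+2c_2=3c_0$. Also $c_1+c_2=2\gamma\,\mathbb E[(x_1-x_2)h_{13}]=2\gamma$. Writing $c_0=\gamma-\kappa$, we obtain $c_1=\gamma+3\kappa$ and $c_2=\gamma-3\kappa$. Equation (15) becomes
$$
\mathbb E[x_mY^2]=(\gamma-\kappa)\|o\|^2+2\kappa S+4\kappa o_m^2+4\kappa(to)_m . \tag{16}
$$

We claim that $0\le\kappa\le\frac14$. Let $\phi(x_1)=\mathbb E[h_{12}\mid x_1]$, so that $\mathbb E\phi=0$ and $\mathbb E\phi^2=c_0$. Then
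$$
2\kappa=e_0-2c_0=\mathbb E\big(h_{12}-\phi(x_1)+\phi(x_2)\big)^2\ge0 .
$$
With $\Psi=\Gamma'/\Gamma$ the digamma function,
$$
\mathbb E[\phi(x_1)\log x_1]=2\gamma\,\mathbb E[(2B-1)\log B]=2\gamma\big[\Psi(a+1)-\Psi(2a+1)-\Psi(a)+\Psi(2a)\big]=\frac\gamma a .
$$
The variance of $\log x_1$ is $\Psi'(a)$, which equals $\pi^2/2$ over $\mathbb R$ and $\pi^2/6$ over $\mathbb C$. Cauchy–Schwarz gives $c_0\ge8/\pi^2>\frac34$ over $\mathbb R$ and $c_0\ge27/(2\pi^2)>\frac54$ over $\mathbb C$. In both cases $\kappa<\frac14$.

### C.3 Choice of weights

Let $\lambda_i=\langle i|\sigma|i\rangle$ and $\bar o=\sum_i\lambda_io_i=p\operatorname{tr}(O_0\rho)$. Since $Y$ depends only on the $x_i$, the off-diagonal entries of $\sigma$ drop out of (3). Hence $\mathbb E_\sigma Y=\bar o$ and $\mathbb E_\sigma Y^2=\sum_m\lambda_m\mathbb E[x_mY^2]$.

For a probability vector $\lambda$, define $t^\lambda_{ij}=o_i\lambda_j-\lambda_io_j$. Its row sums are $o_i$, because $\sum_jo_j=0$. The estimator (11) is $\operatorname{tr}O/d+Y/p$ with $t=t^\nu$, so it is unbiased.

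We have $\sum_m\lambda_m(to)_m=-\sum_{i<j}t_{ij}t^\lambda_{ij}$ and $\|t^\lambda\|^2=\|o\|^2\|\lambda\|^2-\bar o^2$. Completing the square in (16) gives
$$
\operatorname{Var}Y=\Phi(\lambda)+2\kappa\|t-t^\lambda\|^2, \tag{17}
$$
where
$$
\Phi(\lambda)=(\gamma-\kappa)\|o\|^2+4\kappa\sum_i\lambda_io_i^2-2\kappa\|t^\lambda\|^2-\bar o^2 .
$$
Now use the identity
$$\sum_{i<j}(o_i\lambda_j+\lambda_io_j)^2=\|o\|^2\|\lambda\|^2+\bar o^2-2\sum_i\lambda_i^2o_i^2 .$$
It turns the deficit into a sum of squares:
$$
\gamma\|o\|^2-\Phi(\lambda)=(1-4\kappa)\bar o^2+\kappa\sum_i(1-2\lambda_i)^2o_i^2+2\kappa\sum_{i<j}(o_i\lambda_j+\lambda_io_j)^2\ge0. \tag{18}
$$

It remains to choose weights that do not depend on the unknown $\lambda$. The function $\Phi$ is a concave quadratic. Let $\nu$ maximize it on the probability simplex, and take $t=t^\nu$.

As a function of $\lambda$, $\operatorname{Var}Y$ is an affine function minus $\bar o^2$, so it is concave. By (17) it has the same value and gradient at $\lambda=\nu$ as $\Phi$. Thus $\nu$ also maximizes $\operatorname{Var}Y$ on the simplex. By (18), every state satisfies
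$$\operatorname{Var}Y\le\Phi(\nu)\le\gamma\|O_0\|_2^2 .$$
This proves item 1.

### C.4 The lower bound

Apply Lemma 2.3 with $O=H=|1\rangle\langle1|-|2\rangle\langle2|$, so that $\operatorname{tr}(OH)=\|O\|_2^2=2$.

For $\rho=\frac12(|1\rangle\langle1|+|2\rangle\langle2|)$ we have $\sigma\succeq p\rho$, and hence
$$
\mathcal I_\sigma(H,H)\le\frac2p\,\mathbb E\frac{(x_1-x_2)^2}{x_1+x_2}=\frac2{p\gamma}.
$$
For $\rho=\mathbb 1/d$, equation (4) and the independence of length and direction give
$$
\mathcal I_\sigma(H,H)=d\cdot\frac2a\cdot\frac{\mathbb E\|g\|^2}{\mathbb E\|g\|^4}=\frac2{a+1/d}.
$$
These yield the two bounds in item 2. ∎

## Appendix D: Proof of Proposition 7.1

**From Gaussian polynomials to designs.** Let $Y(g)$ be an even polynomial of degree at most $2m$, and define
$$\bar Y(v)=\mathbb E\big[\|g\|^2\,Y(\|g\|v)\big]/d .$$
This is an even polynomial of degree at most $2m$. Under the Gaussian measure weighted by $\langle g|\sigma|g\rangle$, the direction of $g$ has the law of a snapshot, and $\bar Y$ is the conditional mean of $Y$ given that direction. Therefore
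$$
\mathbb E_\sigma\bar Y=\mathbb E[\langle g|\sigma|g\rangle Y],\qquad\mathbb E_\sigma\bar Y^2\le\mathbb E[\langle g|\sigma|g\rangle Y^2].
$$
The outcome probabilities are quadratic in $U$. So both moments of $\bar Y$ are averages of even polynomials in $U$ of degree at most $4m+2$, and a $(2m+1)$-design reproduces them. It suffices to construct suitable polynomials $Y$.

**Item 1.** Let $L_j^{(s)}$ be the Laguerre polynomials. They are orthogonal under the Gamma law of shape $s+1$ and rate one, with squared norms $(s+1)_j/j!$. They also satisfy $L_j^{(1/2)}=\sum_{i\le j}L_i^{(-1/2)}$. Set
$$
u(x)=\frac1k\sum_{j=1}^kL_j^{(1/2)}(x/2),\qquad n_j=\frac{(3/2)_j}{j!}=\sum_{i\le j}\frac{(1/2)_i}{i!}\le\sqrt{2j+1}.
$$
The variable $x/2$ has rate one and shape $\frac12$, and its shape becomes $\frac32$ after weighting by $x$. Hence
$$
\mathbb Eu=1,\qquad\mathbb E[xu]=0,\qquad\mathbb Eu^2\le n_k,\qquad\mathbb E[xu^2]=\frac1{k^2}\sum_{j=1}^kn_j\le\frac{n_k}k .
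$$
In the notation of (6), take
$$
Y=u(x)\Big(\tfrac12\langle g|A|g\rangle-\alpha\Big)+\tfrac12\langle g|W|g\rangle ,
$$
which has degree at most $2k+2$.

The first summand is even in $g_1$. In its first two moments we may therefore replace $\langle g|\sigma|g\rangle$ by $(1-q)x+\langle g|P\sigma P|g\rangle$. Independence of $x$ and $Pg$, together with (4), gives
$$
\mathbb E[\langle g|\sigma|g\rangle Y]=\operatorname{tr}(A\sigma)-\alpha q+\operatorname{tr}(W\sigma)=\operatorname{tr}(O_0\sigma)-\langle\psi|O_0|\psi\rangle
$$
and
$$
\mathbb E[\langle g|\sigma|g\rangle Y^2]\le C\big(\alpha^2+\|A\|_2^2\big)\big(\mathbb E[xu^2]+q\,\mathbb Eu^2\big)+C\|w\|^2 .
$$
The estimator $\operatorname{tr}O/d+(\langle\psi|O_0|\psi\rangle+\bar Y)/p$ has the stated properties.

**Item 2.** Consider the law of $(x_1,x_2)$ weighted by $1+x_1+x_2$. It has an exponential moment, so polynomials are dense in its $L^2$ space. Approximate the kernel $h$ of Appendix C.2 by a polynomial, antisymmetrize it, and rescale so that $\mathbb E[x_1h_{12}]=1$. By Cauchy–Schwarz, the five constants $e_0,e_1,c_0,c_1,c_2$ converge to their original values as the approximation improves.

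Keep the weights $t^\nu$. Each of $S$, $S_m$, $o_m^2$ and $|(t^\nu o)_m|$ is at most $\|o\|^2$. By Lemma C.1 the mean is unchanged, and the second moment changes by at most $\tau\|o\|^2$ once the approximation is good enough. The degree required depends only on $\tau$. ∎
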